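# A Short Convergence Proof for Two Derivative-Free Conjugate Gradient Type Methods for Symmetric Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Q. Li proposed two derivative-free conjugate gradient type methods for symmetric nonlinear complementarity problems and proved that the gradient of the merit function tends to zero along a subsequence of the iterates. We give one short proof for both methods. It uses no Lipschitz estimate and no bound on the whole sequence of search directions. Instead, it considers only the iterations at which the length of the direction falls by at most one. We assume that the mapping is continuously differentiable, that the initial level set is bounded, and that the Jacobian is symmetric on this set. Thus the proof also removes Li's Lipschitz assumption on the Jacobian, and it identifies the subsequence.

**Key words:** *symmetric nonlinear complementarity problems, derivative-free methods, conjugate gradient type methods, global convergence*

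**Mathematics Subject Classification:** *65K15, 90C33, 90C56*

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable. The nonlinear complementarity problem asks for a point $x\in R^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

It is called symmetric when the Jacobian $F'(x)$ is symmetric. The solutions of (1.1) are the zeros of the Fischer-Burmeister merit function $\Psi$, and symmetry allows $\nabla\Psi$ to be approximated from values of $F$ alone. For symmetric equations, this device was developed by D.H. Li and Fukushima [8] and by Gu, Li, Qi and Zhou [5]. Q. Li [10] combined it with the modified Polak-Ribière-Polyak (PRP) directions of Zhang, Zhou and Li [13] and of Cheng [2]. The main result of that paper [10, Theorems 3.6 and 3.7] is that both resulting algorithms satisfy

$$\liminf_{k\to\infty}\|\nabla\Psi(x_k)\|=0, \tag{1.2}$$

provided that the initial level set is bounded and $F'$ is symmetric and Lipschitz continuous near it.

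The proof in [10], the only one of this result known to us, follows the scheme of [13]. Supposing that (1.2) fails, it uses a chain of Lipschitz estimates to obtain a contracting recursion for the directions. It iterates the recursion to bound all the directions, and then estimates the steplength from below. The last two steps are carried out separately for each algorithm.

Related results concern other algorithms. Narushima, Yabe and Ford [11] treat a general family of three-term methods with exact gradients. L. Li and Zhou [9] study the method of [13] under the standard Armijo rule. Convergence without Lipschitz continuity is studied in [7] for another modified PRP method with Wolfe steps, and in [6] for a projection method for monotone equations.

Our aim is a simpler proof of (1.2). It uses two known ideas. The first is that a short step turns a PRP direction towards steepest descent. This was observed by Powell [12] and formalized as Property (∗) by Gilbert and Nocedal [4]. The second is to pass to the limit in a rejected backtracking step, as in Bertsekas [1, Proposition 1.2.1]. What we add is the choice of subsequence. The lengths of the directions $d_k$ are nonnegative, so

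$$\|d_{k-1}\|\le\|d_k\|+1$$

for infinitely many $k$. At these indices the recursion bounds $d_k$ in terms of itself, and there is nothing to iterate. The proof then involves only two consecutive iterates near one cluster point, where continuity suffices.

Section 2 states the algorithms and proves the one lemma that we need. Section 3 proves the theorem. No result of the cited papers is used in the proofs.

## 2 The Two Derivative-Free Conjugate Gradient Type Algorithms

All norms are Euclidean. Put

$$\phi_{\rm FB}(a,b)=a+b-\sqrt{a^2+b^2},\qquad \varphi=\tfrac12\phi_{\rm FB}^2 .$$

Let $\Phi(x)$ be the vector with components $\phi_{\rm FB}(x_i,F_i(x))$, and let

$$\Psi(x)=\tfrac12\|\Phi(x)\|^2=\sum_{i=1}^n\varphi(x_i,F_i(x)).$$

We recall why $\varphi$ is continuously differentiable (see also [3]). Away from the origin it is smooth, with $\nabla\varphi=\phi_{\rm FB}\nabla\phi_{\rm FB}$ and $\nabla\phi_{\rm FB}\in[0,2]^2$. The bound $|\phi_{\rm FB}(a,b)|\le3\sqrt{a^2+b^2}$ then shows that $\nabla\varphi(0,0)=0$ and that $\nabla\varphi$ is continuous at the origin.

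Consequently the maps $p$ and $\tilde\Phi$ with components

$$p_i(x)=\frac{\partial\varphi}{\partial a}(x_i,F_i(x)),\qquad \tilde\Phi_i(x)=\frac{\partial\varphi}{\partial b}(x_i,F_i(x))$$

are continuous, and $\Psi$ has the continuous gradient

$$\nabla\Psi(x)=p(x)+F'(x)^T\tilde\Phi(x). \tag{2.1}$$

The algorithms replace this gradient by

$$g_\lambda(x)=p(x)+\frac{F(x+\lambda\tilde\Phi(x))-F(x)}{\lambda},\qquad\lambda>0. \tag{2.2}$$

The first trial direction is $d_0(\lambda)=-g_\lambda(x_0)$. For $k\ge1$, the previous iteration supplies vectors $g_{k-1}$ and $d_{k-1}$. With the abbreviations

$$g=g_\lambda(x_k),\qquad y=g-g_{k-1},\qquad \beta=\frac{g^Ty}{\|g_{k-1}\|^2},\qquad \theta=\frac{g^Td_{k-1}}{\|g_{k-1}\|^2},$$

the trial direction is either

$$d_k(\lambda)=-g+\beta d_{k-1}-\theta y \tag{2.3}$$

or

$$d_k(\lambda)=-g+\beta\Big(I-\frac{gg^T}{\|g\|^2}\Big)d_{k-1}. \tag{2.4}$$

When $g=0$, we give (2.4) its limiting value $0$. In all cases $g^Td_k(\lambda)=-\|g\|^2$. The matrix in (2.4) is an orthogonal projection, so the Cauchy-Schwarz inequality gives, for both formulas,

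$$\|d_k(\lambda)+g\|\le\frac{2\|g\|\,\|g-g_{k-1}\|}{\|g_{k-1}\|^2}\,\|d_{k-1}\|. \tag{2.5}$$

Fix $\sigma_1,\sigma_2>0$ and $\rho\in(0,1)$. We call a step $t>0$ *acceptable for* $(x,d)$ if

$$\Psi(x+td)-\Psi(x)\le-\sigma_1\|td\|^2-\sigma_2\|t\Phi(x)\|^2. \tag{2.6}$$

The next lemma is the observation behind [10, Lemma 2.2], with the base point allowed to move.

**Lemma 2.1.** *Let $z_j\to z$ and $0<t_j\to0$.*

(i) *If $F'(z)$ is symmetric, then $g_{t_j}(z_j)\to\nabla\Psi(z)$.*

(ii) *If $w_j\to w$ and $\nabla\Psi(z)^Tw<0$, then $t_j$ is acceptable for $(z_j,w_j)$ for all large $j$.*

*Proof.* For any continuously differentiable map $H$ and any sequence $w_j\to w$,

$$\frac{H(z_j+t_jw_j)-H(z_j)}{t_j}=\int_0^1H'(z_j+st_jw_j)w_j\,ds\ \longrightarrow\ H'(z)w.$$

For (i), take $H=F$ and $w_j=\tilde\Phi(z_j)$, and compare (2.2) with (2.1). For (ii), take $H=\Psi$. After division by $t_j$, the left side of (2.6) tends to $\nabla\Psi(z)^Tw<0$, while the right side tends to $0$. □

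In this terminology, the methods of [10] are as follows.

**Procedure 1.** Take as $\lambda_k$ the first $\lambda$ in the list $1,\rho,\rho^2,\dots$ that is acceptable for $(x_k,d_k(\lambda))$. Set $g_k=g_{\lambda_k}(x_k)$ and $d_k=d_k(\lambda_k)$.

**Procedure 2.** If $\lambda_k=1$, set $\alpha_k=1$. Otherwise take as $\alpha_k$ the largest of the steps $\rho,\rho^2,\dots,\lambda_k$ that is acceptable for $(x_k,d_k)$.

**DFCG Algorithm.** Choose $x_0\in R^n$. For $k=0,1,\dots$, run Procedures 1 and 2 and set $x_{k+1}=x_k+\alpha_kd_k$.

Algorithm 1 is the version that uses (2.3), and Algorithm 2 is the version that uses (2.4). In both, $\alpha_k$ is acceptable and $\lambda_k\le\alpha_k$. Moreover, by maximality,

$$\alpha_k<\rho\quad\Longrightarrow\quad \alpha_k/\rho\ \text{ is not acceptable for }(x_k,d_k). \tag{2.7}$$

**Remark 2.2.** Iteration $k$ is well defined whenever $F'(x_k)$ is symmetric and $v=\nabla\Psi(x_k)\neq0$.

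First, $g_{k-1}\ne0$ if $k\ge1$. Otherwise $d_{k-1}=0$ and $x_k=x_{k-1}$, so (2.6) would force $\Phi(x_k)=0$ and hence $v=0$. Next, Lemma 2.1(i) gives $g_{\rho^j}(x_k)\to v$ as $j\to\infty$. The trial direction is continuous in $g$, so $d_k(\rho^j)$ tends to a vector $w$ with $v^Tw=-\|v\|^2<0$. By Lemma 2.1(ii), Procedure 1 terminates. Procedure 2 then has the acceptable candidate $\lambda_k$.

## 3 Global Convergence

Besides the continuous differentiability of $F$, we need the following conditions.

**Assumption A**

(1) The set $\Omega=\{x\in R^n\mid\Psi(x)\le\Psi(x_0)\}$ is bounded.

(2) $F'(x)$ is symmetric at every $x\in\Omega$.

**Remark 3.1.** These conditions follow from Assumption A of [10], which requires both symmetry and Lipschitz continuity of $F'$ on a neighborhood of $\Omega$. By (2.6), the sequence $\{\Psi(x_k)\}$ is nonincreasing, so the iterates stay in the compact set $\Omega$. By Remark 2.2, each algorithm either reaches a stationary point of $\Psi$ or generates an infinite sequence.

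The following theorem therefore contains Theorems 3.6 and 3.7 of [10].

**Theorem 3.2.** *Let Assumption A hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 or Algorithm 2. Then the set*

$$K=\{k\ge1\mid \|d_{k-1}\|\le\|d_k\|+1\}$$

*is infinite, and $\nabla\Psi(x_k)\to0$ as $k\to\infty$ in $K$. In particular,*

$$\liminf_{k\to\infty}\|\nabla\Psi(x_k)\|=0.$$

*Proof.* If $K$ were finite, the nonnegative numbers $\|d_k\|$ would eventually fall by more than $1$ at every iteration. So $K$ is infinite. Since $\Omega$ is compact and $\nabla\Psi$ is continuous, it suffices to show that every cluster point of $\{x_k\}_{k\in K}$ is stationary. Suppose instead that $x_k\to\bar x\in\Omega$ along an infinite set $K'\subseteq K$ and that $v=\nabla\Psi(\bar x)\ne0$.

Then $\bar x$ does not minimize $\Psi$, so $\Psi(\bar x)>0$. The whole sequence $\{\Psi(x_k)\}$ decreases to $\Psi(\bar x)$, and (2.6) gives

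$$\sigma_1\|x_{k+1}-x_k\|^2+2\sigma_2\Psi(\bar x)\,\alpha_k^2\le\Psi(x_k)-\Psi(x_{k+1})\to0. \tag{3.1}$$

Hence $x_{k+1}-x_k\to0$ and $\lambda_k\le\alpha_k\to0$ along the whole sequence.

From now on let $k\to\infty$ in $K'$. Both $x_k$ and $x_{k-1}$ tend to $\bar x$, so both $g_k$ and $g_{k-1}$ tend to $v$ by Lemma 2.1(i). As $v\neq0$,

$$\eta_k:=\frac{2\|g_k\|\,\|g_k-g_{k-1}\|}{\|g_{k-1}\|^2}\to0.$$

By (2.5) and the definition of $K$,

$$\|d_k+g_k\|\le\eta_k\|d_{k-1}\|\le\eta_k\big(\|d_k+g_k\|+\|g_k\|+1\big). \tag{3.2}$$

Thus $(1-\eta_k)\|d_k+g_k\|\le\eta_k(\|g_k\|+1)\to0$, and so $d_k\to-v$.

Since $\nabla\Psi(\bar x)^T(-v)<0$ and $\alpha_k/\rho\to0$, Lemma 2.1(ii) shows that $\alpha_k/\rho$ is acceptable for $(x_k,d_k)$ for all large $k\in K'$. This contradicts (2.7), because $\alpha_k<\rho$ for large $k$. □

**Remark 3.3.** In comparison with [10], our Lemma 2.1 takes the place of Lemma 2.2 there, and (3.1) takes the place of Lemma 3.4. The Lipschitz estimates (Lemmas 3.2 and 3.3 and inequality (3.8) of [10]) and the two steplength estimates are not needed. The two inductive bounds on the directions (Lemma 3.5 of [10] and its counterpart in the proof of Theorem 3.7) are replaced by the single line (3.2). Merely substituting uniform continuity for Lipschitz continuity in [10] would leave those inductions in place. It is the choice of $K$ that removes them.
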